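\documentclass[10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Pol}{\operatorname{Pol}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Gf}{\Gamma_{\mathrm f}}
\newcommand{\Gq}{\Gamma_{\mathrm q}}

\title{Learning the Basis-Free Matchgate Hierarchy in Polynomial Time with a Quantum Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gates in the Clifford and Matchgate Hierarchies can be learned because they send known generators to gates one level lower.
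This property is fragile: an arbitrarily small Gaussian rotation can remove SWAP from every level of the Matchgate Hierarchy.
We define a basis-free hierarchy, in which every gate of the recursion may use its own unknown Majorana basis, and show that each fixed level can be learned in polynomial time from queries to the gate and its inverse.
The learner outputs a quantum memory rather than a circuit.
With no further queries, the memory applies the gate any number of times with a fixed small average-case error per use, and the cost of the $t$th use is polynomial in $t$ and the number of qubits.
The same holds for fixed-level Clifford Hierarchy gates, and for diagonal gates with bounded-degree real phase polynomials, placed between unknown constant-depth circuits.
The algorithm does not search for the hidden bases.
It solves a convex relaxation and runs the matrix-valued solution on a quantum computer.
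We also show that worst-case accuracy is out of reach for our general class unless $\mathsf{NP}\subseteq\mathsf{BQP}$, and that a black-box recursion cannot replace the memory by a circuit.
\end{abstract}
\begin{IEEEkeywords}
Matchgates, Clifford Hierarchy, Learning, Convex Relaxation, Quantum Memory.
\end{IEEEkeywords}

\section{Introduction}
An arbitrary $n$-qubit operation takes exponentially many experiments to learn~\cite{chuang}, so efficient learning needs structure.
One useful kind of structure is recursive.
The Clifford Hierarchy~\cite{gc} starts from the Pauli group $\mathcal C_1$ and sets $\mathcal C_k\coloneqq\{U:U\mathcal C_1U^\dag\subseteq\mathcal C_{k-1}\}$.
Low~\cite{low} learned each fixed level with polynomially many queries to $U$ and $U^\dag$, by learning $U\sigma U^\dag$ for each generator $\sigma$ of the Pauli group.

Cudby and Strelchuk~\cite{cs} carried this idea over to fermions.
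Let $\Gf\coloneqq\{\gamma_1,\ldots,\gamma_{2n}\}$ be the Majorana operators,
\begin{equation}
\gamma_{2j-1}=Z_1\cdots Z_{j-1}X_j,\quad \gamma_{2j}=Z_1\cdots Z_{j-1}Y_j .
\end{equation}
Their \emph{Matchgate Hierarchy} starts from the set $\mathcal M_1$ of operators $\sum_\mu a_\mu\gamma_\mu$ with $a$ a real unit vector, and continues by
\begin{equation}
\mathcal M_k\coloneqq\{U:U\Gf U^\dag\subseteq\mathcal M_{k-1}\}.
\end{equation}
The level $\mathcal M_2$ is the group of (extended) \emph{Gaussian operations}~\cite{td,jm}, which act on the span of $\Gf$ as $O(2n)$.
They showed that $\mathcal C_k\subseteq\mathcal M_{k+1}$ and gave a learning algorithm for every level.
Bampounis, Barbosa and de Silva~\cite{bbs} found the hierarchy independently and used it for deterministic gate teleportation.

Gaussian operations single out no basis of Majorana operators, but the higher levels do.
For $n\ge3$, let $M\in\mathcal M_2$ rotate $\gamma_5$ towards $\gamma_1$ by an angle $\phi$, and put $U=\mathrm{SWAP}_{12}M$.
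Then
\begin{equation}
U\gamma_5U^\dag=\cos(\phi)\gamma_5+\sin(\phi)X_2,
\end{equation}
and each further step $V\mapsto V\gamma_5V^\dag$ doubles the angle.
If $\phi/\pi$ is irrational, we never reach $\mathcal M_1$.
So $\mathrm{SWAP}\in\mathcal M_3$, while $U$ lies in no level (see~\cite{amg} for a similar example).
A coherent calibration error, or an unknown choice of orbitals, therefore takes us outside the learning theory.
Searching for the right basis means solving a system of polynomial equations in $\Theta(n)$ or more real unknowns.

Efficient algorithms are known for Gaussian operations~\cite{odmz,cz}, for Gaussian circuits with few other gates~\cite{amg,iyer} and for shallow circuits~\cite{huang}.
Above the second level, the analyses in~\cite{low,cs} count queries rather than time.
The closest work is that of Grewal and Liang~\cite{gl}, who place both hierarchies in a general framework for learning in diamond distance.
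It also covers a Clifford gate with a Gaussian operation or a shallow circuit on one side.
That framework starts from a \emph{known} generating set whose conjugates are simple.

In this work, we remove the need to know the generators.
We close the Matchgate Hierarchy under changes of basis at every step of its recursion, and learn each fixed level in polynomial time (Theorem~\ref{thm:main}).
The theorem also covers gates such as
\begin{equation}\label{eq:coulomb}
M\exp\Big(i\sum_{j<l}J_{jl}\,x_jx_l\Big)M',
\end{equation}
where $x_j=(I-Z_j)/2$ and the Gaussian operations $M,M'$ and the real couplings $J_{jl}$ are all unknown.
No genericity or spectral gap is assumed.

Our hypothesis is a quantum memory, as in the storage and retrieval of gates~\cite{bisio} and in the notion of learnability used for copy-protection~\cite{aaronson}.
We ask that a fixed number of queries pays for an unlimited number of uses.
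We do not obtain a circuit for $U$ or the hidden bases, and our error is average-case.
On classes where earlier algorithms return a circuit with small diamond error, their guarantee is therefore stronger.
Section~\ref{sec:limits} gives an obstruction to worst-case accuracy and another to outputting a circuit.

We write $\mathcal H=\mathbb C^d$ with $d=2^n$, and $\norm{\cdot}$ for the operator norm.
For operators with domain $\mathcal K$ we use the \emph{normalised} inner product $\langle X,X'\rangle\coloneqq\Tr(X^\dag X')/\dim\mathcal K$ and its norm $\norm{\cdot}_2$.
The Euclidean norm of a vector is $|\cdot|$.
Let $\ket{\Phi}$ be the standard maximally entangled state and $\ket{\Phi_X}\coloneqq(X\otimes I)\ket\Phi$.
We measure the error of a channel $\mathcal E$ by
\begin{equation}
D(\mathcal E,U)^2\coloneqq1-\bra{\Phi_U}(\mathcal E\otimes\mathrm{id})(\ket\Phi\bra\Phi)\ket{\Phi_U}.
\end{equation}
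For unitary $\mathcal E$, this is the phase-insensitive distance of~\cite{low,cs}.
Classical linear algebra and gate synthesis are carried out to exponentially small error, which we suppress.

\section{Basis-Free Matchgate Hierarchy}
Set $\mathcal F_1\coloneqq\mathcal M_1$ and, for $k\geq2$,
\begin{equation}
\mathcal F_k\coloneqq\bigcup_{M\in\mathcal M_2}\{U:UM\Gf M^\dag U^\dag\subseteq\mathcal F_{k-1}\}.
\end{equation}
Each of the $2n$ gates $UM\gamma_\mu M^\dag U^\dag$ may use a different basis, and so on down the recursion.
By induction, $\mathcal M_k\subseteq\mathcal F_k$, and $\mathcal M_2\mathcal F_k\mathcal M_2=\mathcal F_k$ for $k\ge2$.
Also $\mathcal F_1\subseteq\mathcal F_2=\mathcal M_2$.

Our algorithm uses only one property of these gates, which we now isolate.
Let $\Gamma=\{\sigma_1,\ldots,\sigma_{2n}\}$ be either $\Gf$ or $\Gq\coloneqq\{X_j,Z_j:j\le n\}$.
The learner knows which.
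For a set $\mathcal S$ of unitaries, let $\Pol_r(\mathcal S)$ be the set of sums $\sum_wc_ww$ in which each $w$ is a product of at most $r$ elements of $\mathcal S\cup\mathcal S^\dag$ and $\sum_w|c_w|\le(2n)^r$.
Substitution gives
\begin{equation}\label{eq:subst}
\mathcal S\subseteq\Pol_s(\mathcal S')\ \Rightarrow\ \Pol_r(\mathcal S)\subseteq\Pol_{r+rs}(\mathcal S').
\end{equation}
We drop the subscript when it is some constant independent of $n$.

\begin{defn}
A \emph{tower} for $U$, of height $k$ and degree $r$, is a sequence of sets of unitaries $\mathcal V_0=\emptyset,\mathcal V_1,\ldots,\mathcal V_k=\{U\}$ such that:
\begin{itemize}
\item[(T1)] $V\Gamma V^\dag\subseteq\Pol_r(\Gamma\cup\mathcal V_{j-1})$ for all $V\in\mathcal V_j$ and $1\le j\le k$;
\item[(T2)] $\mathcal V_j\subseteq\Pol_r(\Gamma\cup U\Gamma U^\dag)$ for all $j<k$.
\end{itemize}
\end{defn}

The learner is told $k$ and $r$, but not the sets $\mathcal V_j$ or any of the polynomials.

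Call a unitary $S$ \emph{low-degree} if $S\Gamma S^\dag$ and $S^\dag\Gamma S$ lie in $\Pol(\Gamma)$.
For $\Gq$, this includes constant-depth circuits of two-qubit gates with any connectivity.
For $\Gf$, it includes any constant number of layers, each of which is either an arbitrary Gaussian operation or a product of even fermionic gates on disjoint sets of boundedly many modes.

\begin{lem}\label{lem:towers}
Fix $k$. The following gates have towers whose height and degree are bounded independently of $n$.
\begin{itemize}
\item[(a)] All gates in $\mathcal F_k$, for $\Gamma=\Gf$.
\item[(b)] All gates in $\mathcal C_k$, for either $\Gamma$.
\item[(c)] All gates $e^{if}C$, for either $\Gamma$, where $f$ is a real polynomial of degree at most $k$ in $x_1,\ldots,x_n$ and $C\in\mathcal C_2$.
\item[(d)] All gates $S_1US_2$, where $U$ has such a tower and $S_1,S_2$ are low-degree for the same $\Gamma$.
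\end{itemize}
\end{lem}
\begin{proof}
We use the following step repeatedly.
Suppose that all gates in a set $\mathcal W$ have towers of a common height and degree, and that
\begin{equation}\label{eq:step}
\begin{aligned}
U\Gamma U^\dag&\subseteq\Pol(\Gamma\cup\mathcal W),\\
\mathcal W&\subseteq\Pol(\Gamma\cup U\Gamma U^\dag).
\end{aligned}
\end{equation}
Take the union of these towers level by level and put $U$ on top.
By~\eqref{eq:subst}, this is a tower for $U$.

(a) Gates in $\mathcal F_2$ have towers of height one.
For $U\in\mathcal F_k$ with $k\geq3$, take $\mathcal W=UM\Gf M^\dag U^\dag\subseteq\mathcal F_{k-1}$.
This set is related to $U\Gf U^\dag$ by an orthogonal matrix, whose rows and columns have $\ell_1$-norm at most $\sqrt{2n}$.
So~\eqref{eq:step} holds.

(b) Pauli operators have towers of height one.
For higher levels, take $\mathcal W=U\Gamma U^\dag$.

(c) We first treat $e^{if}$ by induction on the degree of $f$, starting from constants.
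Each $\sigma\in\Gamma$ is diagonal or flips a single bit, and each bit is flipped by some $\sigma$.
Let $\partial_jf\coloneqq f|_{x_j=1}-f|_{x_j=0}$.
If $\sigma$ flips bit $j$, then $E\coloneqq e^{if}\sigma e^{-if}\sigma$ satisfies
\begin{equation}\label{eq:deriv}
\begin{aligned}
E&=x_je^{i\partial_jf}+(1-x_j)e^{-i\partial_jf},\\
e^{i\partial_jf}&=x_jE+(1-x_j)E^\dag .
\end{aligned}
\end{equation}
Since $x_j\in\Pol_2(\Gamma)$, we may take $\mathcal W=\{e^{i\partial_jf}\}_j$.
The same tower serves for $e^{if}P$ with $P$ a Pauli operator, since $P$ changes the generators only by signs.
Finally, for $U=e^{if}C$, every element of $\mathcal W=U\Gamma U^\dag$ has the form $e^{if'}P$ with $\deg f'\le k$.

(d) Put $U'=S_1US_2$ and $\mathcal V_j'=S_1\mathcal V_jS_1^\dag$ below the top.
Every gate of the new tower is $V'=S_1VS$ with $V\in\mathcal V_j$ and $S\in\{S_1^\dag,S_2\}$.
Hence $V'\Gamma V'^\dag$ lies in $S_1\Pol(V\Gamma V^\dag)S_1^\dag\subseteq\Pol(\Gamma\cup\mathcal V'_{j-1})$, which is (T1).
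For (T2), note that $S_1\Gamma S_1^\dag\subseteq\Pol(\Gamma)$ and that $S_1U\sigma U^\dag S_1^\dag=U'S_2^\dag\sigma S_2U'^\dag$ lies in $\Pol(U'\Gamma U'^\dag)$.
\end{proof}

\section{Learning Basis-Free Hierarchy Operations}\label{sec:learn}
We first say what the learner must produce.

\begin{defn}
Consider an algorithm with a private quantum memory which, each time it is called, receives $n$ qubits and returns $n$ qubits.
It is an \emph{$(\epsilon,\delta)$-replica} of $U$ if there is a random channel $\mathcal E$ with two properties.
\begin{itemize}
\item[(R1)] $D(\mathcal E,U)\le\epsilon$ with probability at least $1-\delta$.
\item[(R2)] For every user making any finite number of adaptive calls, the user's final state is within trace distance $\delta$ of the state obtained by drawing $\mathcal E$ once and using it for every call.
\end{itemize}
Here states are averaged over the learner's measurement outcomes and over the draw of $\mathcal E$, respectively.
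\end{defn}

The algorithm climbs the tower from the bottom.
At each level it holds a single circuit from which all gates of that level can be obtained by partial traces.
One level takes three steps.
\begin{enumerate}
\item We enlarge the circuit so that its partial traces also give all low-degree polynomials in these gates.
\item We sample polynomially many random partial traces, which approximately span the rest.
\item We solve a convex relaxation of (T1) over this span, and turn its solution into the circuit for the next level.
\end{enumerate}

\begin{thm}\label{thm:main}
Fix integers $k,r\ge1$, and let $\epsilon,\delta\in(0,1)$.
Suppose that we have oracle access to $U$ and $U^\dag$, where $U$ is an unknown $n$-qubit gate with a tower of height $k$ and degree $r$.
Then an $(\epsilon,\delta)$-replica of $U$ can be prepared with time and query complexity $\poly(n,1/\epsilon,1/\delta)$.
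The replica makes no queries, and its $t$th call takes time $\poly(n,1/\epsilon,1/\delta,t)$.

In particular, this holds for every fixed level $\mathcal F_k$ and for all other families in Lemma~\ref{lem:towers}.
\end{thm}

The proof occupies the rest of this section, and borrows several ideas.
Building $U^\dag\otimes U$ from conjugated generators goes back to~\cite{anw} and is used for learning in~\cite{huang,gl}.
Step 2 is a randomised range finder~\cite{hmt}, which we run with a stateful simulation in the manner of~\cite{zhandry,amr}.
Step 3 combines a moment relaxation~\cite{pna} with the log-determinant argument of optimal design~\cite{kw}.

Let $w_1,\ldots,w_N$ list the words of length at most $r$ in the $4n$ letters $\sigma_\mu$ and $U\sigma_\mu U^\dag$.
Put
\begin{equation}
L\coloneqq(2n)^r,\qquad \beta\coloneqq18LN .
\end{equation}
The numbers $N,L,\beta$ are polynomial in $n$ and do not depend on any accuracy parameter.
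The oracles are used only to prepare copies of
\begin{equation}
\ket{\Omega}\coloneqq N^{-1/2}\sum_i\ket i\ket{\Phi_{w_i}}.
\end{equation}
A copy takes $r$ queries to each of $U$ and $U^\dag$.
No controlled queries are needed, since it suffices to control the $\sigma_\mu$ in $U\sigma_\mu U^\dag$.

\subsection{Forming polynomials of slices}
Let $T$ be a unitary on $\mathcal K\otimes\mathcal H$, where $\mathcal K$ is a register of qubits.
For an operator $C$ on $\mathcal K$, define
\begin{equation}
T[C]\coloneqq\Tr_{\mathcal K}\big(T(C\otimes I)\big)/\dim\mathcal K .
\end{equation}
We call $T[C]$ a \emph{slice} of $T$ of \emph{weight} $\norm C_2$.
For $R\geq1$, we call $T$ an \emph{$(R,\eta)$-cover} of a set $\mathcal V$ of unitaries if each $V\in\mathcal V$ has a slice with
\begin{equation}
\norm{V-T[C]}_2\le\eta,\quad\norm C_2\le R,\quad\norm{T[C]}\le\beta .
\end{equation}
The operators $C$ appear only in the analysis.

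\begin{lem}\label{lem:poly}
Let $T$ be an $(R,\eta)$-cover of $\mathcal V$.
From $\poly(n)$ gates and $2r$ controlled uses of $T^{\pm1}$, we can build $T'$ such that each element of $\Pol_r(\Gamma\cup\mathcal V)$ is within $rL\beta^r\eta$, in $\norm\cdot_2$, of a slice of $T'$ of weight at most $L(10nR)^r$.
\end{lem}
\begin{proof}
Let $T^+$ apply one of $I,\sigma_1,\ldots,\sigma_{2n},T,T^\dag$ according to a selector register of dimension $s\le10n$.
Slicing $T^+$ with $s\ket a\bra a\otimes C$ gives the slice of the $a$th option, with weight $\sqrt s\norm C_2$.
Also $T^\dag[C^\dag]=T[C]^\dag$.

Let $T'$ be the product of $r$ copies of $T^+$, which share $\mathcal H$ and have their other registers separate.
Then
\begin{equation}
T'[C_1\otimes\cdots\otimes C_r]=T^+[C_1]\cdots T^+[C_r].
\end{equation}
Replacing the factors of a word one at a time by slices costs at most $r\beta^r\eta$.
The claim follows by linearity.
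\end{proof}

\subsection{Sampling a spanning set}
Expand $T=\sum_PP\otimes T_P$ in the Hermitian Pauli basis of $\mathcal K$.
Let $K_\alpha$ run over the Hermitian operators $(T_P+T_P^\dag)/2$ and $(T_P-T_P^\dag)/2i$.
Unitarity gives $\sum_PT_P^\dag T_P=\sum_PT_PT_P^\dag=I$, so
\begin{equation}\label{eq:Ksum}
\sum_\alpha K_\alpha^2=I .
\end{equation}
The Hermitian part of a slice of weight $R$ is $\sum_\alpha c_\alpha K_\alpha$ for a real vector $c$ with $|c|=R$.

A \emph{random slice} of $T$ is $g=\sum_\alpha z_\alpha K_\alpha$, where the $z_\alpha$ are independent standard normal variables.
An \emph{oracle for $g$} applies controlled-$e^{isg}$, for any $s\in[-1,1]$ named by the caller.

\begin{lem}\label{lem:span}
Let $R\ge1$ and $\theta,\delta'\in(0,1)$.
Let $g_1,\ldots,g_m$ be independent random slices of $T$, where $m\ge4R^4/(\theta^4\delta')$.
With probability at least $1-\delta'$, both of the following hold.
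\begin{itemize}
\item[(a)] $\norm{g_l}\le\Lambda\coloneqq\sqrt{2\ln(4md/\delta')}$ for every $l$.
\item[(b)] For every Hermitian $X$ within $\theta$, in $\norm\cdot_2$, of a slice of weight at most $R$, there is $h\in\mathbb R^m$ with
\begin{equation}\label{eq:span}
|h|\le1,\qquad\Big\|X-\sum_lh_lg_l\Big\|_2\le2\theta .
\end{equation}
\end{itemize}
\end{lem}
\begin{proof}
For $d\times d$ Hermitian matrices satisfying~\eqref{eq:Ksum}, the matrix Gaussian series bound~\cite{tropp} states that $\mathbb P(\norm g\ge\Lambda)\le2de^{-\Lambda^2/2}$.
So (a) fails with probability at most $\delta'/2$.

Regard Hermitian operators as vectors in a real inner product space, and let $\mathsf K$ be the map $c\mapsto\sum_\alpha c_\alpha K_\alpha$.
A random slice has covariance $\Sigma=\mathsf K\mathsf K^T$, and $\Tr\Sigma=1$ by~\eqref{eq:Ksum}.
The empirical covariance $\hat\Sigma=m^{-1}\sum_lg_l\langle g_l,\cdot\rangle$ satisfies
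\begin{equation}
\mathbb E\Tr(\hat\Sigma-\Sigma)^2=\frac{(\Tr\Sigma)^2+\Tr\Sigma^2}{m}\le\frac2m .
\end{equation}
Put $\kappa=\theta/R$.
By Markov's inequality, $\Sigma\preceq\hat\Sigma+\kappa^2I$ except with probability $\delta'/2$.

The right-hand side is $\mathsf L\mathsf L^T$, where $\mathsf L(a,e)=m^{-1/2}\sum_la_lg_l+\kappa e$.
Hence $\mathsf K$ equals $\mathsf L$ times a contraction.
So if $|c|\le R$, then $\mathsf Kc$ is within $\kappa R=\theta$ of some $\sum_lh_lg_l$ with $|h|\le R/\sqrt m\le1$.
Apply this to the Hermitian part of the slice, which is within $\theta$ of $X$.
\end{proof}

A random slice depends on exponentially many random numbers, so we cannot write it down.
We can nevertheless act with it, and this is the purpose of the quantum memory.

\begin{lem}\label{lem:sim}
Let $T$ act on $n'$ qubits and let $\delta'\in(0,1)$.
An algorithm with a quantum memory can simulate an oracle for one random slice of $T$.
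For every caller and any finite number of calls, the caller's final state is within trace distance $\delta'$ of its average state under the true oracle.
The $t$th call takes $\poly(n',t,1/\delta')$ gates and controlled uses of $T^{\pm1}$.
\end{lem}

We prove this in Appendix~\ref{app:sim}.
Until Section~\ref{sec:complexity}, we assume true oracles for random slices and allow our circuits to call them.

Together with $\ket\Omega$, these oracles let us estimate the inner products
\begin{equation}\label{eq:data}
\langle w_i,Xw_jX'\rangle=N\bra\Omega\big(\ket i\bra j\otimes X\otimes X'^T\big)\ket\Omega
\end{equation}
for $X\in\{I,g_l,g_lg_{l'}\}$ and $X'\in\{I\}\cup\Gamma$.
Indeed, $\ket i\bra j$ is an average of two signed permutation matrices, and $g_l$ is within $s\Lambda^2/2$ of $(e^{isg_l}-I)/(is)$ in operator norm for $s>0$.
Hadamard tests therefore give all of~\eqref{eq:data} to any inverse-polynomial accuracy from polynomially many copies of $\ket\Omega$.

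\subsection{Climbing one level}
Let $F$ exchange two copies of $\mathcal H$.
It consists of $3n$ CNOT gates.
Each of these is either $X_j$ on the first copy controlled on $\ket1$ in the second, or $Z_j$ on the first copy controlled on $\ket-$ in the second.
Each $X_j$ and $Z_j$ is a phase times a product of at most $2n$ generators.
So $F$ is a circuit of gates on the second copy and at most $6n^2$ controlled generators on the first.

Given a register $\mathcal I$ and unitaries $E_1,\ldots,E_{2n}$ on $\mathcal I\otimes\mathcal H$, let $F(E)$ be this circuit with each $\sigma_\mu$ replaced by $E_\mu$.
The $E_\mu$ need not satisfy any commutation relations.

\begin{lem}\label{lem:swap}
Let $B=\sum_iu_i\otimes B_i$ map $\mathcal H$ to $\mathcal I\otimes\mathcal H$, where $u_i\in\mathcal I$.
If $\norm{E_\mu B-B\sigma_\mu}_2\le\zeta$ for all $\mu$, then $T\coloneqq F\cdot F(E)$ satisfies
\begin{equation}
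\Big\|T(B\otimes I)-\sum_iu_i\otimes I\otimes B_i\Big\|_2\le6n^2\zeta .
\end{equation}
\end{lem}
\begin{proof}
Move $B\otimes I$ through $F(E)$ one gate at a time.
Each controlled $E_\mu$ becomes a controlled $\sigma_\mu$ at a cost of at most $\zeta$.
So $F(E)(B\otimes I)$ is within $6n^2\zeta$ of $(B\otimes I)F$.
Now multiply by $F$ on the left.
\end{proof}

A gate $V=\sum_ia_iw_i$ of the next level approximately solves $\sum_lh_{\mu l}g_lV=V\sigma_\mu$.
This system is bilinear in the unknown numbers $a_i$ and $h_{\mu l}$.
It becomes convex if we let the $a_i$ be vectors and the $h_{\mu l}$ be Hermitian matrices.
Lemma~\ref{lem:swap} accepts such a solution as it stands, so we never have to round it.

\begin{lem}\label{lem:climb}
Let $\theta,\delta'\in(0,1)$, and suppose we have oracles for Hermitian $g_1,\ldots,g_m$ of norm at most $\Lambda$.
Let $\mathcal V$ be the set of all unitaries $V\in\Pol_r(\Gamma\cup U\Gamma U^\dag)$ such that, for each $\mu$, the operator $X=V\sigma_\mu V^\dag$ satisfies~\eqref{eq:span} for some $h$.
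With probability at least $1-\delta'$, we can find a circuit which is an $(R,\eta)$-cover of $\mathcal V$, where
\begin{equation}
R=2\beta N(1+2nm),\qquad\eta=31n^2\beta\sqrt\theta .
\end{equation}
The time, the circuit size and the number of copies of $\ket\Omega$ are $\poly(n,m,\Lambda,1/\theta,1/\delta')$.
\end{lem}
\begin{proof}
\emph{The convex program.}
The variable is the Gram matrix $G\succeq0$ of vectors $u_i$ and $v_{\mu li}$, for $i\le N$, $\mu\le2n$ and $l\le m$.
Write $\rho_{ij}=\langle u_i,u_j\rangle$.
We require $\Tr\rho\le1$ and, for every $\mu$ and $l$,
\begin{align}
\big(\langle u_i,v_{\mu lj}\rangle\big)_{ij}&\text{ is Hermitian},\label{eq:herm}\\
\big(\langle v_{\mu li},v_{\mu lj}\rangle\big)_{ij}&\preceq\rho .\label{eq:contr}
\end{align}
Put $B\coloneqq\sum_iu_i\otimes w_i$, so that $\norm B\le\sqrt N$.
Define
\begin{equation}
\Err(G)\coloneqq\sum_\mu\Big\|\sum_{l,i}v_{\mu li}\otimes g_lw_i-B\sigma_\mu\Big\|_2^2 .
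\end{equation}
This is a non-negative linear function of $G$, with coefficients given by~\eqref{eq:data}.
The entries of a feasible $G$ have modulus at most $1$.
So, except with probability $\delta'$, we can estimate $\Err$ by a real linear function which is within $\theta^2$ of it on the whole feasible set.

We wish to maximise the concave function
\begin{equation}\label{eq:obj}
\ln\det(\rho+\theta^2I)-\Err(G)/\theta^2 .
\end{equation}
The feasible set is convex and bounded.
Inside the subspace~\eqref{eq:herm}, it contains a ball of inverse-polynomial radius about the diagonal matrix with $|u_i|^2=1/(2N)$ and $|v_{\mu li}|^2=1/(4N)$.
The ellipsoid method~\cite{gls} therefore finds, in polynomial time, a feasible $G$ within $1$ of optimal for the estimated objective.
This $G$ is within $3$ of optimal for~\eqref{eq:obj}.
We realise its vectors in a qubit register $\mathcal I$ of dimension at most $2N(1+2nm)$.

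Comparing $G$ with the feasible point $0$ gives
\begin{equation}\label{eq:err}
\Err(G)\le\theta^2\big(N\ln(2/\theta^2)+3\big)\le5N\theta .
\end{equation}

\emph{The solution contains every gate of $\mathcal V$.}
Let $V=\sum_ia_iw_i\in\mathcal V$ with $|a|\le L$, and let $h_{\mu l}$ be its coefficients in~\eqref{eq:span}.
The one-dimensional vectors $u_i=a_i/L$ and $v_{\mu li}=h_{\mu l}a_i/L$ give a feasible point $G_V$.
It has $\rho_V=\bar a\bar a^\dag/L^2$ and $\Err(G_V)\le8n\theta^2/L^2\le2\theta^2$.

Put $\lambda=1/(N+1)$ and consider $(1-\lambda)G+\lambda G_V$.
Its value of $\Err$ is at most $\Err(G)+\theta^2$.
The matrix in its determinant is at least $(1-\lambda)(\rho+\theta^2I+\lambda\rho_V)$, and $N\ln(1-\lambda)\ge-1$.
Near-optimality of $G$ and the matrix determinant lemma now give
\begin{equation}
\ln(1+\lambda q/L^2)\le5,\quad q\coloneqq\bar a^\dag(\rho+\theta^2I)^{-1}\bar a .
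\end{equation}
Hence $q\le e^5(N+1)L^2\le\beta^2/N$.

Now let $u_i$ again be the vectors of $G$.
Set $c=(\rho+\theta^2I)^{-1}\bar a$ and $y=\sum_jc_ju_j$.
Then $q=|y|^2+\theta^2|c|^2$ and $\langle y,u_i\rangle=a_i-\theta^2\bar c_i$.
Since each $w_i$ is unitary,
\begin{equation}\label{eq:y}
|y|\le\frac\beta{\sqrt N},\quad\Big\|V-\sum_i\langle y,u_i\rangle w_i\Big\|\le\beta\theta .
\end{equation}

\emph{The circuit.}
Fix $\mu$ and $l$, and let $\Pi$ project onto the span of the $u_i$.
By~\eqref{eq:contr}, the rule $u_i\mapsto v_{\mu li}$ defines a contraction $H$ on this span, which we extend by zero.
By~\eqref{eq:herm}, $\Pi H$ is Hermitian.
So $H_{\mu l}\coloneqq H+H^\dag-\Pi H$ is Hermitian, has norm at most $3$, and sends $u_i$ to $v_{\mu li}$.
By~\eqref{eq:err}, the Hermitian operators $A_\mu\coloneqq\sum_lH_{\mu l}\otimes g_l$ satisfy
\begin{equation}
\norm{A_\mu B-B\sigma_\mu}_2\le\sqrt{5N\theta}.
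\end{equation}

For $|s|\le1/3$, we can apply $e^{isH_{\mu l}\otimes g_l}$ by diagonalising $H_{\mu l}$ and making one controlled oracle call per eigenvector.
The Lie--Trotter formula thus gives a polynomial-size circuit $E_\mu$ within $\theta$ of $-ie^{i\pi A_\mu/2}$ in operator norm.
We have $-ie^{i\pi\sigma_\mu/2}=\sigma_\mu$, and Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
\norm{e^{isA_\mu}B-Be^{is\sigma_\mu}}_2\le|s|\,\norm{A_\mu B-B\sigma_\mu}_2 .
\end{equation}
Therefore $\norm{E_\mu B-B\sigma_\mu}_2\le5\sqrt{N\theta}$.
We output $T=F\cdot F(E)$, with $\mathcal K=\mathcal I\otimes\mathcal H$ formed from $\mathcal I$ and the first copy of $\mathcal H$.

\emph{The cover.}
Given $V\in\mathcal V$, take $y$ from~\eqref{eq:y} and put $C=(\dim\mathcal I)\,B(\bra y\otimes I)$.
Then $\norm C_2\le\beta\dim\mathcal I\le R$, and
\begin{equation}
T[C]=d^{-1}\Tr_1\big(\bra y\,T(B\otimes I)\big),
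\end{equation}
where $\Tr_1$ traces out the first copy of $\mathcal H$.
The map $d^{-1}\Tr_1$ is a contraction for both $\norm\cdot$ and $\norm\cdot_2$.
So $\norm{T[C]}\le|y|\,\norm B\le\beta$.
By Lemma~\ref{lem:swap}, $T[C]$ is within $30n^2\sqrt{N\theta}\,|y|\le30n^2\beta\sqrt\theta$ of $\sum_i\langle y,u_i\rangle w_i$ in $\norm\cdot_2$.
Adding the error in~\eqref{eq:y} completes the proof.
\end{proof}

\subsection{Assembling the gate}
The error $\eta$ in Lemma~\ref{lem:climb} does not depend on $m$ or on any weight.
We can therefore fix all accuracies first, from the top down:
\begin{equation}
\theta_k\coloneqq\frac\epsilon{36n^2},\qquad
\theta_j\coloneqq\Big(\frac{\theta_{j+1}}{31rLn^2\beta^{r+1}}\Big)^2 .
\end{equation}
Let $\delta'=\delta/(2k)$, and let $T_0=I$, which is a $(1,0)$-cover of $\mathcal V_0=\emptyset$.

At stage $j=1,\ldots,k$, we apply Lemma~\ref{lem:poly} to $T_{j-1}$.
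By (T1) and the choice of accuracies, each $V\sigma_\mu V^\dag$ with $V\in\mathcal V_j$ is within $\theta_j$ of a slice of $T_{j-1}'$, with a known bound on its weight.
We draw random slices of $T_{j-1}'$ as in Lemma~\ref{lem:span}, with $\theta=\theta_j$.
All these operators then satisfy~\eqref{eq:span}.
If $j<k$, then (T2) shows that $\mathcal V_j$ lies in the set $\mathcal V$ of Lemma~\ref{lem:climb}.
That lemma gives a cover $T_j$ of $\mathcal V_j$ with error $31n^2\beta\sqrt{\theta_j}$, which continues the induction.

At stage $k$, write $\theta=\theta_k$.
Each $U\sigma_\mu U^\dag$ is one of the words $w_i$, and so is $I$.
So~\eqref{eq:data} includes the Gram matrix of $U\sigma_\mu U^\dag,g_1,\ldots,g_m$.
We estimate this matrix and project the estimate onto the positive semidefinite cone.
Except with probability $\delta'$ in total, this gives for each $\mu$ a convex function within $\theta^2$ of $\norm{U\sigma_\mu U^\dag-\sum_lh_lg_l}_2^2$ on the ball $|h|\le1$.
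Minimising it to within $\theta^2$ yields $A_\mu=\sum_lh_{\mu l}g_l$ with
\begin{equation}
\norm{A_\mu-U\sigma_\mu U^\dag}_2\le3\theta .
\end{equation}

Build $E_\mu$ from $A_\mu$ as before.
By~\eqref{eq:duhamel} with $B=U$, we have $\norm{E_\mu U-U\sigma_\mu}_2\le6\theta$.
Lemma~\ref{lem:swap} with $\mathcal I=\mathbb C$ then gives a circuit $T_k$ with
\begin{equation}\label{eq:final}
\norm{T_k-U^\dag\otimes U}_2\le36n^2\theta=\epsilon .
\end{equation}
Each call of the user is answered by the channel
\begin{equation}
\mathcal E(\omega)\coloneqq\Tr_1\big(T_k(I/d\otimes\omega)T_k^\dag\big).
\end{equation}
The vector $\ket{\Phi_{T_k}}$ purifies the Choi state of $\mathcal E$.
By~\eqref{eq:final}, it is within $\epsilon$ of $\ket{\Phi_{U^\dag}}\ket{\Phi_U}$.
Its projection by $I\otimes(I-\ket{\Phi_U}\bra{\Phi_U})$ thus has norm at most $\epsilon$, which says that $D(\mathcal E,U)\le\epsilon$.

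The channel $\mathcal E$ is fixed by the random slices and the learner's measurement outcomes.
There are $2k$ failure events, each of probability at most $\delta'$, so (R1) holds.

\subsection{Complexity}\label{sec:complexity}
Since $k$ and $r$ are fixed, every $1/\theta_j$ is $\poly(n,1/\epsilon)$.
Going up the tower, the weights, the numbers of random slices and the circuit sizes at each stage are polynomial in $n$, $1/\epsilon$, $1/\delta$ and the same quantities at the previous stage.
So they are all $\poly(n,1/\epsilon,1/\delta)$, as is the number of copies of $\ket\Omega$.
They are fixed in advance, whether or not a failure occurs.

It remains to remove the oracles for random slices.
Suppose there are $m_*$ of them.
We replace them by the simulators of Lemma~\ref{lem:sim}, each with error $\delta/m_*$, starting at stage $k$ and working down.
When we replace an oracle of stage $j$, the earlier oracles are still the true ones.
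Conditioned on those and on the earlier measurement outcomes, $T'_{j-1}$ is a fixed unitary.
So the lemma applies, with the user and the rest of the algorithm together as the caller.
The errors sum to at most $\delta$, which is (R2).

The simulators of stage $j$ call only the oracles of stage $j-1$.
Replacing a whole stage therefore increases the total work up to the user's $t$th call only polynomially.
There are $k$ stages, so this work is $\poly(n,1/\epsilon,1/\delta,t)$.
The simulators do not query $U$ or $U^\dag$.
This proves Theorem~\ref{thm:main}.\hfill$\square$

The degrees of these polynomials grow quickly with $k$ and $r$, and we have not optimised them.

\section{Limits on Stronger Guarantees}\label{sec:limits}
For general towers, the distance $D$ cannot be replaced by the diamond norm under a standard assumption.

\begin{prop}\label{prop:diamond}
There are constants $k,r$ for which the following holds, for either $\Gamma$.
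Suppose a polynomial-time learner queries $U$ and $U^\dag$ and outputs a quantum state, from which a fixed procedure implements a channel.
If this channel is within $1/2$ of $U$ in diamond norm for every $U$ with a tower of height $k$ and degree $r$, then $\mathsf{NP}\subseteq\mathsf{BQP}$.
\end{prop}
\begin{proof}
Take a graph with $\ell$ edges and a target cut size $c_0\ge1$.
Use one bit $x_j$ per vertex and further bits $y_1,\ldots,y_\ell$.
The size $c(x)$ of the cut $x$ is a quadratic polynomial.
Define
\begin{equation}
\phi=\frac{2\pi c(x)}{\ell+1},\qquad f=\phi\sum_{t=1}^\ell t\,y_t .
\end{equation}
Let $\Pi$ project onto the strings with $c(x)\ge c_0$, and set $U_0=e^{if}$ and $U_1=(I-2\Pi)U_0$.

The gate $U_0$ has a tower by Lemma~\ref{lem:towers}.
Fourier expansion gives $I-2\Pi=\sum_{t=0}^\ell\alpha_te^{it\phi}$ with $\sum_t|\alpha_t|\le\sqrt{\ell+1}$.
A generator which flips $y_t$ commutes with $\Pi$, so it has the same conjugate under $U_0$ and $U_1$.
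By~\eqref{eq:deriv}, each $e^{it\phi}$, and hence $I-2\Pi$, lies in $\Pol(\Gamma\cup U_b\Gamma U_b^\dag)$ for both values of $b$.
So $U_{1-b}\Gamma U_{1-b}^\dag\subseteq\Pol(\Gamma\cup U_b\Gamma U_b^\dag)$, and the tower of $U_0$ also serves for $U_1$ with a larger constant degree.

If a cut of size at least $c_0$ exists, then $U_0$ and $U_1$ are at diamond distance $2$.
The learner's two output states must then differ by at least $1$ in trace norm, so its purified final vectors differ by at least $1/2$.
Let $\psi_1,\ldots,\psi_q$ be its states just before each query in the run with $U_0$.
The hybrid argument~\cite{bbbv} gives $2\sum_t|\Pi\psi_t|\ge1/2$.
We can implement $U_0$ from the graph.
Running the learner and measuring a random query thus finds such a cut with probability at least $1/(16q^2)$.
Repetition solves \textsc{Max-Cut}.
\end{proof}

The memory is connected to a sign ambiguity.
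The conjugates of a gate determine it only up to phase, and the signs of the gates $W_\mu=U\sigma_\mu U^\dag$ are needed to tell $U$ from $UP$ for a Pauli operator $P$.
We show that perfect black boxes for the gates two levels down need not give any small circuit for $U$.

\begin{prop}\label{prop:oracle}
Let $U$ be Haar-random.
Consider circuits, with ancillas, built from a fixed finite gate set and the controlled gates $W_\mu\sigma_\nu W_\mu$.
With probability tending to $1$ as $n\to\infty$, no such circuit with at most $s=2^{n/4}$ gates implements a channel $\mathcal E$ with $D(\mathcal E,U)\le1/2$.
\end{prop}
\begin{proof}
Fix a circuit and let $\varphi(U)=1-D(\mathcal E,U)^2$.
Replacing $U$ by $UP$ changes each $W_\mu$ by a sign, so it leaves $\mathcal E$ unchanged.
The $d^2$ vectors $\ket{\Phi_{UP}}$ form an orthonormal basis, so $\mathbb E\varphi=d^{-2}$.

Each gate contains at most four factors $U^{\pm1}$, so $\varphi$ is $\mathcal O(s)$-Lipschitz in the unnormalised Frobenius norm.
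An $\ell$-Lipschitz function of a Haar-random $d\times d$ unitary exceeds its mean by $a$ with probability at most $e^{-\Omega(da^2/\ell^2)}$~\cite{meckes}.
Hence $\mathbb P(\varphi\ge3/4)\le\exp(-\Omega(2^{n/2}))$.
There are only $\exp(\mathcal O(n^22^{n/4}))$ circuits, and a union bound completes the proof.
\end{proof}

Given the same black boxes, and queries to $U^{\pm1}$ while learning, the algorithm of Section~\ref{sec:learn} does build a replica of this $U$.
We start from the circuit which selects one of the gates $W_\mu\sigma_\nu W_\mu$, which covers them exactly, and climb through $\{W_\mu\}$ to $U$.
This parallels the oracle separation between cloning and telegraphing of states by Nehoran and Zhandry~\cite{nz}.

Proposition~\ref{prop:oracle} concerns black-box recursions only, and Proposition~\ref{prop:diamond} concerns general towers.
We leave open whether $\mathcal F_k$ itself can be learned in polynomial time with a circuit as output, in diamond norm, or without $U^\dag$.

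\appendices

\section{Error Bounds for Simulating Random Slices}\label{app:sim}
We prove Lemma~\ref{lem:sim} by holding the variables $z_\alpha$ in superposition.

\emph{An exact simulation.}
Consider the square-integrable functions of $z$ under the standard normal measure.
In the Hermite basis, they form a bosonic Fock space with one mode for each $\alpha$.
The constant function is the vacuum, and multiplication by $z_\alpha$ is $b_\alpha+b_\alpha^\dag$.
Define
\begin{equation}
Q\coloneqq\sum_\alpha K_\alpha\otimes b_\alpha^\dag,\qquad \hat g\coloneqq Q+Q^\dag .
\end{equation}
Start the memory in the vacuum and answer each call with controlled-$e^{is\hat g}$.
Every call is diagonal in $z$.
Tracing out the memory therefore gives exactly the caller's average state under the true oracle.

\emph{A finite circuit.}
The operator $\ket0\bra1\otimes T+\ket1\bra0\otimes T^\dag$ is unitary.
Its coefficients in the Pauli basis of $\mathbb C^2\otimes\mathcal K$ are the $K_\alpha$, up to known signs, together with zeros.
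Apply it to $\mathcal H$ and half of a maximally entangled state, then rotate the Bell basis to the computational basis and fix the signs.
This implements the isometry
\begin{equation}
J=\sum_\alpha K_\alpha\otimes\ket\alpha .
\end{equation}

We store a state of $q$ particles as a counter $\ket q$ and $q$ slots in a symmetric state, with any further slots blank.
Each slot holds a label $\alpha$ in $\mathcal O(n')$ qubits.
Let $\Pi_q$ project onto such states of the slots.
On the $q$-particle sector, $Q$ raises the counter and acts as $\sqrt{q+1}\,\Pi_{q+1}J\Pi_q$, where $J$ fills slot $q+1$.
In particular, if $\hat N$ is the number operator, then
\begin{equation}\label{eq:Qbound}
|Q\Psi|,\ |Q^\dag\Psi|\le|(\hat N+1)^{1/2}\Psi|
\end{equation}
for every vector $\Psi$ with boundedly many particles.

Let $\hat g_p$ be the compression of $\hat g$ to at most $p$ particles.
The symmetriser in $\Pi_q$ is an average of permutations, so it is a block of a circuit of controlled transpositions.
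Hence $\hat g_p/(2\sqrt p)$ is the top-left block of a circuit with $\poly(p,n')$ gates and controlled uses of $T^{\pm1}$.

We use the following form of Hamiltonian simulation~\cite{gslw}.
If $H$ is Hermitian and $H/a$ is the top-left block of a circuit, then for $|s|\le1$ we can implement controlled-$e^{isH}$ to error $\xi$ with $\mathcal O(a+\log(1/\xi))$ controlled uses of that circuit and its inverse, and polynomially many other gates.
We answer the $t$th call in this way, with $H=\hat g_{p_t}$ and
\begin{equation}
p_t=\Big\lceil\frac{4(1+t)^8}{\delta'^2}\Big\rceil,\qquad \xi_t=\frac{\delta'}{2(1+t)^2}.
\end{equation}
This has the claimed cost.

\emph{The truncation error.}
Purify the caller.
Its control qubit and its choice of $s$ form a Hermitian operator $\hat s$ on its own registers, with $\norm{\hat s}\le1$.
Let $\Psi$ be the joint state when the $t$th call is exact evolution for unit time under $\hat s\otimes\hat g_{p_t}$.
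Put $\nu\coloneqq|(\hat N+1)\Psi|$.
Initially $\nu=1$, and the caller's own operations do not change it.

The commutator $[\hat N,\hat g_p]$ is the compression of $Q-Q^\dag$.
During a call, \eqref{eq:Qbound} and the Cauchy--Schwarz inequality therefore give
\begin{equation}
|\dot\nu|\le|[\hat N,\hat g_p]\Psi|\le2|(\hat N+1)^{1/2}\Psi|\le2\sqrt\nu .
\end{equation}
So $\nu\le(1+t)^2$ throughout the $t$th call.

Let $\Psi_p$ be the component of $\Psi$ with exactly $p=p_t$ particles.
Then $(\hat g-\hat g_p)\Psi=Q\Psi_p$ and $|\Psi_p|\le\nu/(p+1)$, so
\begin{equation}
|(\hat g-\hat g_p)\Psi|\le\frac{(1+t)^2}{\sqrt{p+1}}\le\xi_t .
\end{equation}
By Duhamel's formula, replacing $\hat g_{p_t}$ by $\hat g$ in the $t$th call moves the state by at most $\xi_t$.
We make these replacements from the last call to the first, so that the bound on $\nu$ applies each time.
Adding the errors of Hamiltonian simulation, the total error after any number of calls is at most
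\begin{equation}
2\sum_{t\ge1}\xi_t=\delta'\sum_{t\ge1}(1+t)^{-2}<\delta'.
\end{equation}
This proves Lemma~\ref{lem:sim}.\hfill$\square$

\end{document}
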